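# Hierarchical Split Learning With Many Noisy Groups Is a Power Method: Sharp Round Counts and Escape From Spurious Minima in Multi-Index Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—In group-based hierarchical split learning (GHSL), the users of a group train in turn, the groups work in parallel, and their models are averaged. For nonconvex models, the dependence of the number of rounds on the grouping has been treated as a black box. We determine it for non-IID Gaussian multi-index data in dimension $d\to\infty$. The user side is one normalized unit, and the loss is any smooth even loss with nonvanishing gradient noise. Equal-sized groups each process $\Theta(d)$ fresh samples per round. The server side is frozen, or is strongly convex and starts at equilibrium. We show that a grouping acts through two explicit numbers, a gain $\rho$ and a noise $q$. Training fails for any polynomial number of rounds if $\rho^2<1+q$. If $\rho^2>1+q$, it acquires a constant correlation with the relevant features after $(1+o(1))\log d/\log(\rho^2/(1+q))$ rounds. When the gradient noise and then the number of groups are large constants, a round is approximately a linear map at every starting point. If the gain is bounded away from one, GHSL then aligns almost perfectly with the relevant subspace, whatever spurious minima the loss has. In contrast, a loss barrier shared by all users traps every single-model schedule with a sufficiently small learning rate for $e^{\Omega(d)}$ steps. For one relevant direction and a frozen server, sorting the users by local curvature maximizes the gain.**

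***Index Terms*—Hierarchical split learning, nonconvex convergence analysis, spurious minima, user grouping.**

## I. Introduction

Split learning (SL) divides a model between the users and an edge server [2]. Its variants differ in how the users are scheduled. Vanilla SL visits them one after another. Split federated learning (SFL) runs them side by side [3]. Cluster-based parallel SL (CPSL) runs the users of a cluster side by side and visits the clusters in turn [4]. Zhang, Wu, Song, and Shen [1] proposed the opposite nesting, GHSL, and reported lower training delay than all three on neural networks.

Their work leaves two questions open. The first is how many rounds a given grouping needs. This quantity enters their delay objective, and they estimate it by regression on pilot runs. The second is whether averaging sequentially trained models can achieve something that the other schedules cannot. Their analysis assumes a strongly convex global loss and suggests that more groups and more heterogeneity slow convergence.

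We answer both questions in a standard nonconvex model of feature learning. The mechanism is as follows. Gradient noise carries each group's model away from the common starting point, into a region where it is almost uncorrelated with the target. There the dynamics of the informative coordinates are linear. Averaging cancels the noise and keeps this linear response. The aggregated model can therefore improve even though every group's model gets worse, and it is insensitive to barriers at its own location.

Our contributions, under the assumptions of Sections III–V, are the following.

1) We prove that with strong noise and many groups, a round is close to an explicit linear map of the user-side model, uniformly over starting points (Theorem 1).
2) For every grouping into a fixed number of equal groups, we find the threshold for learning and the leading-order number of rounds (Theorem 2).
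3) With strong noise, many groups, and gain above one, we prove global convergence with no assumption on the rest of the landscape (Theorem 3). We also prove an exponential lower bound for single-model schedules that face a common barrier (Theorem 4). Together these separate $O(\log d)$ rounds from $e^{\Omega(d)}$ rounds, even on IID data.
4) For a frozen server and finitely many user types, we characterize when some grouping can learn. For one relevant direction, we find the grouping of largest gain (Section VII).

Section II reviews earlier work. Sections III and IV describe the scenario and the scheme. Section V contains the convergence analysis and Section VI the lower bound. Section VII treats delay and grouping, Section VIII gives two examples, and Section IX concludes.

## II. Related Work

Most analyses of local and sequential training bound the suboptimality of a convex loss or the gradient norm of a nonconvex one [5]–[8]. Such bounds do not distinguish a global minimum from a spurious one.

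For high-dimensional single-index models, Ben Arous, Gheissari, and Jagannath determined how long online stochastic gradient descent (SGD) needs to leave a random start [9]. They also described the pull of gradient noise toward uninformative models [10]. We use their spherical update and step-size scaling. Barzilai and Shamir proved lower bounds for SGD on multi-index models [11].

Heterogeneity is known to affect which features are learned. Collins et al. showed that local updates recover a shared linear representation that distributed gradient descent misses [12]. Xu, Gu, and Fang showed that sequential training suppresses features that vary across environments [13]. Our gain is a mean of products and amplifies such features. The same effect of averaging over independent environments is known in population ecology [19].

The closest ideas are smoothing and averaging. Explicit smoothing improves sample complexity in tensor PCA [14] and in single-index models [16]. Biroli, Cammarota, and Ricci-Tersenghi proposed averaging gradients over replicas to flatten rough landscapes [15]. Wei, Damian, and Lee showed that time averages of Langevin iterates can recover a direction with which the iterates themselves are almost uncorrelated [17]. Gradient descent is also known to resemble a power method near a small initialization [18].

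In this paper, the smoothing comes from the sampling noise and the aggregation of GHSL itself. The linear description holds on the whole sphere, so it applies to spurious minima of the population loss. It also gives the dependence on the grouping explicitly.

## III. Considered Scenario

The network consists of $N$ users and an edge server.

• *Data:* An unknown matrix $V\in\mathbb R^{d\times k}$ has orthonormal columns, where $k$ is fixed. A sample of user $n$ is a pair $(x,y)$ with
$$x=Vz+x_\perp,\qquad (z,y)\sim P_n,\qquad x_\perp\sim\mathcal N(0,I-VV^\top), \tag{1}$$
where $x_\perp$ is independent of $(z,y)$. The laws $P_n$ may all differ, which covers label skew. Every step uses fresh samples.

• *Users:* The user-side model is $w\in\mathbb R^d$, with direction $\hat w=w/\|w\|$. Its quality is measured by the *overlap* $m=V^\top\hat w$. We write $w_\perp=(I-VV^\top)w$. The smashed datum is
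$$s=\langle\hat w,x\rangle=\langle m,z\rangle+\sqrt{1-\|m\|^2}\,g, \tag{2}$$
where $g\sim\mathcal N(0,1)$ is independent of $(z,y)$.

• *Edge server:* The server-side model $\theta$ lies in a compact convex set $\Theta$ of fixed dimension. The loss is $\ell(s,y,\theta)$, and primes denote derivatives in $s$. The expected loss of user $n$ is $L_n(m,\theta)$.

The cut layer thus has width one. If a frozen server's loss is a sum over several hidden units, each unit separately follows the dynamics below.

## IV. The GHSL Scheme

A grouping $\mathbf A$ divides the users into $M$ ordered groups of size $K=N/M$. The $j$-th user of group $i$ is $n(i,j)$. A round has three stages.

1) *Model distribution:* Every group receives the current pair $(w,\theta)$.

2) *Model training:* The users of a group act in turn. Each draws $b$ samples and, together with the server, performs
$$w\leftarrow w-\eta\|w\|\Delta,\qquad \Delta=\frac1b\sum_{l=1}^b\ell'(s_l,y_l,\theta)(I-\hat w\hat w^\top)x_l, \tag{3}$$
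$$\theta\leftarrow\theta-\frac{\kappa\eta}{b}\sum_{l=1}^b\nabla_\theta\ell(s_l,y_l,\theta). \tag{4}$$
Here $\kappa\ge0$ is fixed, and we assume that (4) keeps $\theta$ in $\Theta$.

3) *Model aggregation:* The averages $(\bar w,\bar\theta)$ of the $M$ final pairs start the next round.

Rule (3) differs from [1] in that the user-side learning rate is scaled by $\|w\|^2$, which keeps the effective rate constant. The direction $\hat w$ then follows the spherical SGD of [9]. The scheme commutes with rescaling $w$, so we take $\|w\|=1$ at the start of each round. The initial model is uniform on the sphere, and $m(t)$ denotes the overlap after $t$ rounds.

We let $d\to\infty$ with
$$b=o(d),\qquad \eta=\gamma b/d,\qquad \eta K\to a, \tag{5}$$
where $M$, the *training length* $a>0$, and the *noise level* $\gamma>0$ are fixed. A round then uses $Nb=\Theta(d)$ samples.

## V. Convergence Analysis

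Define the curvature at the uninformative state and the noise intensity of user $n$ by
$$H_n(\theta)=\nabla_m^2L_n(0,\theta)=\mathbb E\big[\ell''(g,y,\theta)(zz^\top-I)\big],\qquad \nu_n(m,\theta)=\mathbb E\,\ell'(s,y,\theta)^2 .$$
Let $\theta^\circ_{i,j}$ be the server trajectory under uninformative inputs:
$$\theta^\circ_{i,0}=\theta,\qquad\theta^\circ_{i,j}=\theta^\circ_{i,j-1}-\kappa\eta\nabla_\theta L_{n(i,j)}(0,\theta^\circ_{i,j-1}).$$
Put $S(\theta)=M^{-1}\sum_i\theta^\circ_{i,K}$. With later factors on the left, define
$$G(\theta)=\frac1M\sum_{i=1}^M\prod_{j=1}^K\Big(I-\eta H_{n(i,j)}(\theta^\circ_{i,j-1})\Big), \tag{6}$$
$$q(\theta)=\frac1{M^2}\sum_{i=1}^M\Big[\prod_{j=1}^K\big(1+\eta\gamma\,\nu_{n(i,j)}(0,\theta^\circ_{i,j-1})\big)-1\Big]. \tag{7}$$

The following assumptions hold uniformly in $n$ and $d$.

*Assumption 1 (Sub-Gaussian Features):* $\mathbb E\exp(\|z\|^2/C_0)\le2$.

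*Assumption 2 (Smooth Even Loss):* The loss is even in $s$. It is bounded, as is each of its partial derivatives in $(s,\theta)$.

*Assumption 3 (Gradient Noise):* $\nu_n(m,\theta)\ge c_0>0$ for all $\|m\|\le1$ and $\theta\in\Theta$.

*Assumption 4 (Server Side):* Either $\kappa=0$ and $\Theta=\{\theta^\star\}$, or $\kappa>0$ and each $L_n(0,\cdot)$ is $c_0$-strongly convex. In the second case $S$ is a contraction, and $\theta^\star$ is its fixed point. Training starts from $\theta^\star$.

The point $\theta^\star$ depends on the data only through the label distributions, so computing it requires no knowledge of $V$.

Constants $c,C$ depend only on the assumptions and on $k,\kappa,a$. Constants $C'$ may also depend on $\gamma$ and $M$. We write $X=O_*(u)$ if $\mathbb E\|X\|^p\le C'_pu^p$ for every $p$, uniformly in the starting point. The symbol $\mathfrak e$ denotes any nonnegative variable that is $O_*(d^{-1/2})$. "With high probability" means with probability tending to one.

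Since $\eta^2N/b=O(1/d)$, the Burkholder–Davis–Gundy (BDG) and Minkowski inequalities give, for martingale differences $X_l=O_*(b^{-1/2})$,
$$\max_{j\le N}\Big\|\eta\sum_{l\le j}X_l\Big\|=\mathfrak e. \tag{8}$$

### A. One Round Is Approximately Linear

*Lemma 1:* Condition on the past before a step of user $n$. Put $\varepsilon=\Delta-\mathbb E\Delta$ and $Y=(b/d)\|\Delta\|^2$. Under Assumptions 1 and 2, the functions $L_n$ and $\nu_n$ are even in $m$ and have bounded derivatives. Moreover:

(i) $\|\mathbb E\Delta\|\le C\|m\|$, $\ \|V^\top\mathbb E\Delta-H_n(\theta)m\|\le C\|m\|^3$, and $\|(\mathbb E\Delta)_\perp\|\le C\|m\|^2$.

(ii) $\langle\varepsilon,e\rangle=O_*(b^{-1/2})$ for each unit vector $e$, and $\varepsilon=O_*(\sqrt{d/b})$.

(iii) $Y-\mathbb EY=O_*(b^{-1/2})$ and $\mathbb EY=\nu_n(m,\theta)+O((b\|m\|^2+1)/d)$.

*Proof:* See Appendix A. □

***Theorem 1:*** Under Assumptions 1–3 and (5), a round started from any unit vector $w$ and any $\theta\in\Theta$ satisfies, for large $d$,
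$$\|V^\top\bar w-G(\theta)m\|\le C\|m\|^3/\gamma+\mathfrak e, \tag{9}$$
$$\|\bar w_\perp-w_\perp\|\le C\|m\|^2/\gamma+e^{C\gamma}/\sqrt M+\mathfrak e, \tag{10}$$
$$\|\bar\theta-S(\theta)\|\le C\|m\|^2/\gamma+\mathfrak e. \tag{11}$$
Thus, when $\gamma$ and then $M$ are large, a round approximately multiplies $w$ by $I+V(G(\theta)-I)V^\top$.

*Proof:* Consider one group, with iterates $(w_j,\theta_j)$. Put $r_j=\|w_j\|$, $\alpha_j=V^\top w_j$, and $m_j=\alpha_j/r_j$. Expectations of $\Delta_j$ and $Y_j$ are conditional on the past.

*Step 1: The norm grows.* Since $\Delta_j\perp w_{j-1}$, we have $r_j^2=r_{j-1}^2(1+\eta\gamma Y_j)$. Lemma 1 gives $\mathbb E(1+\eta\gamma Y_j)^p\le1+C'_p\eta$, so $r_K=O_*(1)$. Events whose probability is $O(d^{-p})$ for every $p$ can therefore be absorbed into $\mathfrak e$.

Expand $\log(1+\eta\gamma Y_j)$ about $\mathbb EY_j$. The linear terms are bounded by (8). The remainders sum to $O_*(K\eta^2/b)=O_*(1/d)$. Hence
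$$\max_j\Big|\log r_j^2-\sum_{l\le j}\log(1+\eta\gamma\,\mathbb EY_l)\Big|=\mathfrak e. \tag{12}$$
By Assumption 3 and Lemma 1, $c\le\mathbb EY_l\le C$. Outside a negligible event we thus have $r_j^2\ge\frac12(1+c\eta\gamma)^j$ for all $j$, and
$$\eta\sum_{j<K}r_j^{-1}\le C/\gamma,\qquad r_K^2\le e^{C\gamma}+\mathfrak e. \tag{13}$$

*Step 2: The informative part stays bounded.* The drift of $\alpha_j$ has norm at most $C\eta r_{j-1}\|m_{j-1}\|=C\eta\|\alpha_{j-1}\|$. By (8) and Gronwall's inequality,
$$A:=\max_j\|\alpha_j\|\le C\|m\|+\mathfrak e.$$
Since $\|m_j\|\le A/r_j$ and $r_j\ge1$, (13) gives
$$\eta\sum_{j<K}r_j\|m_j\|^2\le CA^2/\gamma,\qquad \eta\sum_{j<K}r_j\|m_j\|^3\le CA^3/\gamma. \tag{14}$$

*Step 3: The server side.* Evenness gives $\|\nabla_\theta L_n(m,\theta)-\nabla_\theta L_n(0,\theta)\|\le C\|m\|^2$. By (8), (14), and Gronwall's inequality,
$$\max_j\|\theta_j-\theta^\circ_j\|\le CA^2/\gamma+\mathfrak e.$$
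Averaging over the groups proves (11).

*Step 4: The linear response.* Let $W_j$ be the product of this group's factors in (6) with indices larger than $j$. These matrices are deterministic and bounded by $C$. By Lemma 1(i) and variation of constants,
$$\alpha_K=W_0m-\eta\sum_jW_jr_{j-1}V^\top\varepsilon_j+O\Big(\eta\sum_{j<K}r_j\|m_j\|^3+A\max_j\|\theta_j-\theta^\circ_j\|\Big). \tag{15}$$
Applying (8), (14), and Step 3, and averaging over the groups, proves (9).

*Step 5: The noise averages out.* By Lemma 1(i) and (14), the total drift of $w_\perp$ in a group is at most $CA^2/\gamma$. The noise in $\bar w$ is $-\Xi$, where
$$\Xi=\frac\eta M\sum_{i,j}r_{i,j-1}\varepsilon_{i,j}.$$
List its terms group by group. By BDG in Euclidean space and Lemma 1(ii), the partial sums are $O_*(1)$. The cross terms of $\|\Xi\|^2$ therefore form a martingale to which (8) applies.

For the diagonal terms, use $\|\varepsilon\|^2=\|\Delta\|^2-2\langle\varepsilon,\mathbb E\Delta\rangle-\|\mathbb E\Delta\|^2$ and $\eta^2\sum_jr_{j-1}^2\|\Delta_j\|^2=r_K^2-1$. This gives
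$$\|\Xi\|^2=\frac1{M^2}\sum_i\Big[r_{i,K}^2-1-\eta^2\sum_jr_{i,j-1}^2\|\mathbb E\Delta_{i,j}\|^2\Big]+O_*(d^{-1/2}). \tag{16}$$
By (13), $\|\Xi\|\le e^{C\gamma}/\sqrt M+\mathfrak e$, which proves (10). □

### B. The Number of Rounds

We now impose Assumptions 1–4 and suppose that $G(\theta^\star)\to G$ and $q(\theta^\star)\to q$. This always holds along subsequences, and $0<q\le e^{C\gamma}/M$. The *gain* $\rho$ of the grouping is the spectral radius of $G$. When $\rho^2>1+q$, define
$$R(\mathbf A,M)=\frac{\log d}{\log\big(\rho^2/(1+q)\big)}. \tag{17}$$

*Lemma 2:* Put $\mu=\|m\|+\|\theta-\theta^\star\|+d^{-1/2}$. A round satisfies
$$\big|\|\bar w\|^2-1-q(\theta^\star)\big|\le C'\mu+\mathfrak e,\qquad V^\top\bar w=G(\theta^\star)m+\xi+O_*(\mu^2).$$
Here $\xi=O_*(d^{-1/2})$, and the vectors $\xi$ of successive rounds are IID and independent of the initial model.

*Proof:* See Appendix B. □

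*Lemma 3:* Let $\lambda>1$ differ from the modulus of every eigenvalue of $G$. Then some quadratic form $J$ satisfies
$$J(Gx)\ge\lambda^2J(x)+\|x\|^2\quad\text{for all }x\in\mathbb R^k. \tag{18}$$
Further, let $(J,\lambda)$ be any pair satisfying (18) with $1+q<\lambda^2<\rho^2$. For all $Q,\delta>0$ there is a $t_0$ such that $\mathbb P\big(J(m(t_0))\ge Q/d\big)\ge1-\delta$ for all large $d$.

*Proof:* See Appendix C. □

***Theorem 2:*** Under Assumptions 1–4 and (5), the following hold for all $a$, $\gamma$, and $M$.

(a) If $\rho^2<1+q$, then for every $p$, with high probability $\|m(t)\|\le d^{-1/4}$ for all $t\le d^p$.

(b) If $\rho^2>1+q$, there is a $\bar u>0$ such that for each fixed $u\in(0,\bar u]$, the first round $\tau(u)$ with $\|m(t)\|\ge u$ satisfies $\tau(u)/R(\mathbf A,M)\to1$ in probability.

*Proof:* Fix $p$ and a small $\delta\in(0,1/6)$. By Markov's inequality and a union bound, with high probability $\|m(0)\|$ and all errors $\mathfrak e$ of the first $d^p$ rounds are at most $d^{-1/2+\delta}$. We stop the analysis if this fails.

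Put $m^*(t)=\max_{t'\le t}\|m(t')\|$. Assumption 4 and (11) give $\|\theta(t)-\theta^\star\|\le Cm^*(t)^2/\gamma+o(1)$. The map $G(\cdot)$ is $C$-Lipschitz. By (9) and Lemma 2, the round started from $m(t)$ satisfies
$$V^\top\bar w=Gm(t)+e(t),\qquad \|e(t)\|\le\big(Cm^*(t)^2/\gamma+o(1)\big)\|m(t)\|+\mathfrak e(t), \tag{19}$$
$$\big|\|\bar w\|^2-1-q\big|\le C'm^*(t)+o(1). \tag{20}$$

*Upper envelope.* Put $\Lambda=\rho/\sqrt{1+q}$, and choose a norm $|\cdot|$ with $|Gx|\le(\rho+\delta)|x|$. While $m^*(t)$ is below a small constant,
$$|m(t+1)|\le(\Lambda+2\delta)|m(t)|+O(d^{-1/2+\delta}).$$
If $\Lambda<1$, this proves (a). If $\Lambda>1$, it shows that reaching any fixed level takes at least $(\frac12-\delta)\log d/\log(\Lambda+2\delta)-O(1)$ rounds. Letting $\delta\downarrow0$ gives the lower bound in (b).

*Lower envelope.* Take $(J,\lambda)$ satisfying (18) with $1+q<\lambda^2<\rho^2$. There is a $\delta_J\in(0,1]$, depending only on bounds for $\|J\|$ and $\|G\|$, such that
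$$\|e\|\le\delta_J\|x\|\ \Longrightarrow\ J(Gx+e)\ge\lambda^2J(x)+\tfrac12\|x\|^2. \tag{21}$$
If in addition $J(x)\ge0$, then
$$J(Gx+e)\ge c\|Gx+e\|^2. \tag{22}$$
Call round $t$ *regular* if $\mathfrak e(t)\le\delta_J\|m(t)\|/2$. For every $p'$,
$$\mathbb P(\text{round }t\text{ is irregular}\mid\text{past})=O\big((d\|m(t)\|^2)^{-p'}\big). \tag{23}$$

Start from the time $t_0$ of Lemma 3, and take $\delta$ small enough that $\lambda_1^2:=\lambda^2/((1+q)(1+\delta))>1$. By (19)–(21), there is a $u_J>0$ such that every regular round with $m^*(t)\le u_J$ multiplies $J(m(t))$ by at least $\lambda_1^2$. Until the first irregular round or the time $\tau(u_J)$, we therefore have
$$d\|m(t)\|^2\ge Q\lambda_1^{2(t-t_0)}/\|J\|.$$
Summing (23) shows that an irregular round comes first with probability $O(1/Q)$. Since $Q$ is arbitrary, $\tau(u_J)\le\log d/\log\lambda_1^2+O(1)$ with probability arbitrarily close to one.

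Fix one such form $J_0$ and set $\bar u=u_{J_0}$. Apply the argument also to a second form $J$, with $\lambda$ close to $\rho$, $\delta$ small, and $u_J\le\bar u$. At time $\tau(u_J)$, (22) gives $J_0(m(t))\ge cu_J^2$. Geometric growth of $J_0$ then brings the overlap to $\bar u$ in $O(1)$ further rounds. Letting $\lambda\uparrow\rho$ and $\delta\downarrow0$ completes the proof. □

### C. Global Convergence

***Theorem 3:*** Suppose that Assumptions 1–4 and (5) hold. For every $\epsilon\in(0,1)$ there is a $\gamma_0$, depending only on $\epsilon,a,k,\kappa$ and the constants of the assumptions, with the following property. If
$$\gamma\ge\gamma_0,\qquad M\ge e^{C\gamma},\qquad\rho\ge1+\epsilon,$$
then for all $\delta,p>0$, with high probability
$$\|m(t)\|^2\ge1-\epsilon\quad\text{whenever}\quad(1+\delta)R(\mathbf A,M)\le t\le d^p.$$

*Proof:* If $J$ satisfies (18) for a matrix, then $2J$ satisfies it for all nearby matrices. The set $\{\|G\|\le C\}$ is compact. By Lemma 3 we can therefore choose $\lambda\in[1+\epsilon/4,1+\epsilon/2]$ and $J$ with $\|J\|$ bounded independently of $G$, $\gamma$, and $M$. So $\delta_J$ is bounded below in the same way.

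Choose the constant in $M\ge e^{C\gamma}$ so that $q\le1/\gamma$ and the middle term of (10) is at most $1/\gamma$. For large $\gamma_0$ we have $1+q<\lambda^2$. Moreover, (19) shows that (21) applies in every regular round, whatever the value of $m^*(t)\le1$.

Put $\beta=\|w_\perp\|$. Since $\beta+\|m\|\ge1$, (10) gives
$$\|\bar w_\perp\|\le\beta+\frac C\gamma(\beta+\|m\|).$$
Consider the scale-invariant ratio $X=\|w_\perp\|/\sqrt{J(V^\top w)}$. At the time $t_0$ of Lemma 3 it is at most $\sqrt{d/Q}$. In a regular round, (21) shows that $\sqrt{J(V^\top\bar w)}$ is at least both $\lambda\sqrt{J(m)}$ and $\|m\|/\sqrt2$. Hence, for large $\gamma_0$,
$$X(t+1)\le\frac{1+C/\gamma}{\lambda}X(t)+\frac{C}{\gamma}\le\Big(1-\frac\epsilon8\Big)X(t)+\frac C\gamma. \tag{24}$$

We also have $\|m(t)\|^{-2}\le1+\|J\|X(t)^2$. By (23) with $p'>\max(p,1)$, the probability of an irregular round between $t_0$ and $d^p$ is $O(1/Q)+o(1)$.

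By Theorem 2, $\tau(\bar u)\le(1+\delta/2)R(\mathbf A,M)$ with high probability. At that time $X=O(1)$, by (22). After $O(1)$ further rounds, (24) gives $X\le C/(\gamma\epsilon)$, and this bound persists. Finally, $1-\|m\|^2\le\|J\|X^2\le\epsilon$ for large $\gamma_0$. □

*Remark 1:* The gain depends only on the curvatures at $m=0$. Elsewhere the loss may have any number of spurious minima. They affect $\gamma_0$ and the required $M$ only through the constants in the assumptions. The required $M$ is independent of $d$, but exponential in $\gamma$.

*Remark 2:* Theorem 3 concerns the user-side feature. For $k=1$ it recovers the relevant direction up to sign. For $k>1$ it places the unit close to the relevant subspace. It does not assert that the server side is fitted to this feature, which can be done afterward with $w$ fixed.

## VI. Limits of Single-Model Schemes

A *single-model schedule* applies steps of the form (3) to one user-side model. Before each step it may use the whole history to choose the learning rate, the batch size, the user supplying each sample, and $\theta\in\Theta$.

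This class contains SL in any order, centralized SGD, and training on any subset of the users. It also contains SFL and CPSL when each user takes one step between aggregations. SFL with many local steps is instead an instance of GHSL, with one user repeated in each group.

***Theorem 4:*** Suppose that Assumptions 1–3 hold. Suppose also that for some $0<u_1<u_2<1$ and $c_1>0$,
$$\langle m,\nabla_mL_n(m,\theta)\rangle\ge c_1\quad\text{for all }n,\ \theta\in\Theta,\ u_1\le\|m\|\le u_2. \tag{25}$$
Then there are $\eta_0,c>0$ such that the following holds for large $d$. Every single-model schedule with a uniformly random start and learning rates at most $\eta_0$ keeps $\|m\|<u_2$ for $e^{cd}$ steps, with probability at least $1-e^{-cd}$.

*Proof:* Constants here may depend on $u_1,u_2,c_1$. Consider one step, and put
$$X=\|m\|^2,\qquad \gamma=\eta d/b,\qquad h_l=\ell'(s_l,y_l,\theta),\qquad \zeta_l=z_l-s_lm,$$
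$$Z_l=\|\zeta_l\|^2,\qquad \hat\nu=b^{-1}\sum_lh_l^2.$$
The $Z_l$ are uniformly sub-exponential. The new value of $X$ is
$$X^+=\frac{\|m-\eta V^\top\Delta\|^2}{1+\eta^2\|\Delta\|^2},\qquad V^\top\Delta=\frac1b\sum_lh_l\zeta_l.$$

Put $v=\eta\gamma\hat\nu/4$. By (28) in Appendix A and a chi-square tail bound, $\eta^2\|\Delta\|^2\ge2v$ with probability at least $1-e^{-cd}$. Call such a step *good*. The Cauchy–Schwarz inequality gives $\eta^2\|V^\top\Delta\|^2\le(4v/d)\sum_lZ_l$. Applying it again, a good step satisfies
$$X^+\le\frac{1+v}{1+2v}\Big(X+\frac4d\sum_lZ_l\Big). \tag{26}$$

We claim that for some $\beta>0$, whenever $u_1\le\|m\|\le u_2$,
$$\mathbb E\big[(X^+/X)^{\beta d}\,\mathbf 1_{\rm good}\big]\le1. \tag{27}$$
We use the fact that a sub-exponential variable $W$ with mean at most $-c$ satisfies $\mathbb Ee^{tW}\le1$ for all sufficiently small $t\ge0$.

*Strong noise.* Let $\gamma\ge\gamma_1\ge1$ and $\eta\le1$. Since $\hat\nu$ is bounded,
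$$\frac{1+v}{1+2v}\le\exp\big(-c\min(\eta\gamma,1)\hat\nu\big).$$
Also $(d/b)\min(\eta\gamma,1)=\min(\gamma^2,\gamma/\eta)\ge\gamma_1$. Thus (26) gives
$$d\log(X^+/X)\le\sum_l\big(4Z_l/u_1^2-c\gamma_1h_l^2\big).$$
The summands are independent. By Assumption 3, their means are at most $-1$ if $\gamma_1$ is a large constant. This proves (27) in this case.

*Weak noise.* Let $\gamma\le\gamma_1$. Dropping the denominator of $X^+$ gives
$$d\log(X^+/X)\le\gamma\sum_l\big(-2h_l\langle m,\zeta_l\rangle+\eta h_l^2Z_l\big)/X.$$
By (25), $\mathbb E\,h_l\langle m,\zeta_l\rangle=(1-X)\langle m,\nabla_mL_n\rangle\ge c$. The summands therefore have means at most $-c$ when $\eta_0$ is small. Taking $\beta\gamma_1$ small proves (27).

*No large jumps.* Fix a small $\delta>0$. With probability at least $1-e^{-c\delta d}$, we have $\sum_lZ_l\le Cb+\delta d$. If $b\le\delta d$, then (26) gives $X^+\le X+C\delta$. Otherwise $\sqrt{X^+}\le\sqrt X+\eta\|V^\top\Delta\|\le\sqrt X+C\eta_0$. For small $\delta$ and $\eta_0$, a step from below $u_1$ therefore ends below $u_3=(u_1+u_2)/2$.

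By (27), $X^{\beta d}$ is a supermartingale while the overlap is in $[u_1,u_2]$, if it is set to zero after a step that is not good. An excursion that starts below $u_3$ thus reaches $u_2$ through good steps with probability at most $(u_3/u_2)^{2\beta d}$. The initial overlap is below $u_1$ with probability at least $1-e^{-cd}$. A union bound over $e^{cd}$ steps, with a smaller $c$, completes the proof. □

*Remark 3:* Theorem 4 concerns the model being trained. It does not cover a separate running average of the iterates, as in [17], or steps large enough to jump over the barrier.

## VII. Training Delay and User Grouping

The objective of [1] is the product of the per-round delay and the number of rounds. In our setting, (17) supplies the second factor in closed form. We now study how it depends on the grouping when the server is frozen.

***Corollary 1:*** Suppose that Assumptions 1–3 and (5) hold and the server is frozen. Let the users belong to finitely many fixed types $f$, with rational proportions $\pi_f>0$ and curvatures $H_f$.

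(a) If every $H_f$ is positive semidefinite, then every grouping fails in the sense of Theorem 2(a).

(b) Otherwise, for suitable $a$, $\gamma$, and $M$, groups consisting of a single type each achieve any prescribed overlap below one in $O(\log d)$ rounds.

(c) For each $a$, the gain of single-type groups is at least that of groups that cycle, with a fixed period, through the types in the population proportions.

*Proof:* In case (a), every factor of (6) has norm at most one for small $\eta$. Hence $\rho^2\le1<1+q$ along every convergent subsequence.

Single-type groups give $G=\sum_f\pi_fe^{-aH_f}$, independently of $\gamma$ and $M$. If $H_f$ has an eigenvalue $-h<0$, then $\rho\ge\pi_fe^{ah}$, which exceeds two for large $a$. Theorem 3 proves (b).

Cycling gives $G=e^{-a\bar H}$ with $\bar H=\sum_f\pi_fH_f$, by the Lie product formula. Let $e$ be a unit top eigenvector of this matrix. Jensen's inequality gives $\sum_f\pi_f\,e^\top e^{-aH_f}e\ge\exp(-a\,e^\top\bar He)$, which proves (c). □

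***Corollary 2:*** Let $k=1$, let the server be frozen, and suppose $\eta H_n<1$ for all $n$. Among all groupings into $M$ groups of size $K$, the quantity (6) is maximized by sorting the users by $H_n$ and cutting the list into consecutive blocks. If all $\nu_n(0,\theta^\star)$ are equal, this grouping also minimizes (17).

*Proof:* Take two groups whose products in (6) are $P\ge P'$. Suppose that a factor of the first is smaller than a factor of the second. Exchanging them replaces $P+P'$ by $tP+P'/t$ for some $t>1$, which is larger. Every maximizer therefore consists of consecutive blocks. When the noise intensities are equal, (7) does not depend on the grouping. □

The noise intensities are equal, for example, when $\ell=-y\sigma(s)$ and $y=\pm1$. Making every group resemble the population can thus be the wrong choice during feature learning. This does not conflict with [1], whose analysis assumes strong convexity.

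## VIII. Performance Evaluation

We evaluate two instances analytically. Both have a frozen server, and in both Assumption 3 follows from continuity and compactness.

1) *IID Data With Spurious Minima:* Let $k=1$, $z\sim\mathcal N(0,1)$, $y=\cos z$, and $\ell=-y\sigma(s)$ for a cosine polynomial $\sigma$. We have
$$\mathbb E[\cos z\cos(ls)]=e^{-(1+l^2)/2}\cosh(lm).$$
So we can arrange $L(m)=-F(\cosh m)$ for any nonconstant polynomial $F$.

Take $F'(u)=(u-1.1)(u-1.2)$. The global minima of $L$ are at $m=\pm1$, and there are spurious minima at $m\approx\pm0.44$. Condition (25) holds on $[0.5,0.6]$. By Theorem 4, single-model schedules with $\eta\le\eta_0$ keep $|m|<0.6$ for $e^{\Omega(d)}$ steps.

On the other hand, $H=-0.02$, so $\rho=e^{0.02a}$. For large constants $\gamma$ and $M$, GHSL reaches $m^2\ge1-\epsilon$ after
$$(1+o(1))\frac{\log d}{0.04a-\log(1+q)}$$
rounds, using $O(d\log d)$ samples.

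2) *Parity With Class Skew:* Let $k\ge3$, $z\sim\mathcal N(0,I_k)$, $y=\prod_l\operatorname{sign}z_l$, and $\ell=-y\cos s$. The classes are the orthants $f\in\{\pm1\}^k$, and each user holds one class. Then
$$H_f=h\,y_f(ff^\top-I),\qquad h=2e^{-1/2}/\pi,\qquad \bar H=0.$$
Groups that cycle through the classes have $\rho=1$, and they fail for every $a$, $\gamma$, and $M$. Single-class groups have
$$\rho\ge\frac{\operatorname{tr}G}{k}=\frac{\cosh(ah(k-1))+(k-1)\cosh(ah)}{k}>1.$$
For large $\gamma$ and $M$, they align with the relevant subspace in $O(\log d)$ rounds. The users, the loss, and the update rule are the same in both cases, and only the grouping differs.

## IX. Conclusion

For a normalized user-side unit with a smooth even loss on Gaussian multi-index data, we have found the learning threshold and the leading-order round count of GHSL for every grouping into a fixed number of equal groups. With strong gradient noise and enough groups, a round acts as a step of the power method. GHSL then passes barriers that trap single-model training for an exponential time. Interacting user-side units, reuse of a finite dataset, and the smallest number of groups that suffices for global convergence remain open.

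## Appendix

### A. Proof of Lemma 1

For a function $F(s,z,y)$ that is smooth in $s$, with derivatives of polynomial growth in $z$, (2) and Gaussian integration by parts give
$$\nabla_m\mathbb EF=\mathbb E[zF'-mF''].$$
Iterating this identity shows that $L_n$ and $\nu_n$ have bounded derivatives on the unit ball, and it gives the formula for $H_n$. Replacing $(m,g)$ by $(-m,-g)$ shows that both functions are even in $m$.

The mean of $\Delta$ is the spherical gradient $(I-\hat w\hat w^\top)V\nabla_mL_n$. By evenness, $\nabla_mL_n=H_nm+O(\|m\|^3)$. This proves (i).

Let $U$ be a $(k+1)$-dimensional space containing $w$ and the columns of $V$. Condition on the triples $(z_l,y_l,g_l)$, and put $\hat\nu=b^{-1}\sum_l\ell'(s_l,y_l,\theta)^2$. Then
$$\Delta=\Delta_U+\sqrt{\hat\nu/b}\ \Gamma, \tag{28}$$
where $\Gamma$ is a standard Gaussian vector on $U^\perp$, independent of the triples. The vector $\Delta_U$ is an average of $b$ independent, uniformly sub-Gaussian vectors in $U$, and its mean is $\mathbb E\Delta$. This proves (ii).

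Finally, $Y=(b/d)\|\Delta_U\|^2+\hat\nu\|\Gamma\|^2/d$. Both $\hat\nu$ and $\|\Delta_U\|^2$ fluctuate by $O_*(b^{-1/2})$, and $\|\Gamma\|^2/d$ fluctuates by $O_*(d^{-1/2})$. Together with $\mathbb E\|\Delta_U\|^2\le C(\|m\|^2+1/b)$, this proves (iii).

### B. Proof of Lemma 2

We use the notation of the proof of Theorem 1, but start the reference trajectory $\theta^\circ_j$ at $\theta^\star$. Steps 2 and 3 give
$$A+\max_j\|\theta_j-\theta^\circ_j\|\le C'\mu+\mathfrak e.$$
Let $(r^\circ_j)^2$ be the product of the group's first $j$ factors in (7). By (12) and Lemma 1(iii), $|r_j-r^\circ_j|\le C'\mu+\mathfrak e$. Equation (16) then yields $\big|\|\Xi\|^2-q(\theta^\star)\big|\le C'\mu+\mathfrak e$.

The total drift of $w$ in a group has norm at most $CA$, and $|\langle w,\Xi\rangle|=\mathfrak e$ by (8). This proves the first claim.

For the second claim, note that the remainder in (15) is $O_*(\mu^2)$. Define
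$$\varepsilon^\circ_j=\frac1b\sum_l\ell'(g_l,y_l,\theta^\circ_{j-1})z_l,$$
which has mean zero because $\ell'$ is odd. The vector $V^\top\varepsilon_j$ is the centered average of $\ell'(s_l,y_l,\theta_{j-1})(z_l-s_lm_{j-1})$. Hence the vectors $r_{j-1}V^\top\varepsilon_j-r^\circ_{j-1}\varepsilon^\circ_j$ are martingale differences of size $O_*(\mu b^{-1/2})$. By (8), up to an error $O_*(\mu d^{-1/2})$, the averaged noise in (15) equals
$$\xi=-\frac\eta M\sum_{i,j}W_{i,j}\,r^\circ_{i,j-1}\,\varepsilon^\circ_{i,j}=O_*(d^{-1/2}).$$
This is a fixed function of the round's triples $(z,y,g)$. Given the past, each triple has the fixed law $P_n\otimes\mathcal N(0,1)$. The independence claim follows.

### C. Proof of Lemma 3

We use the classical Lyapunov construction. Let $P_1$ and $P_2$ be the spectral projections of $G$ for eigenvalues of modulus above and below $\lambda$, respectively. Put
$$J(x)=2\sum_{j\ge1}\|(G/\lambda)^{-j}P_1x\|^2-2\sum_{j\ge0}\|(G/\lambda)^jP_2x\|^2,$$
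where the inverse is taken on the range of $P_1$. Then
$$J(Gx)-\lambda^2J(x)=2\lambda^2\big(\|P_1x\|^2+\|P_2x\|^2\big)\ge\|x\|^2.$$

For the second claim, put $B=G/\sqrt{1+q}$, $\Lambda=\rho/\sqrt{1+q}$, and $\lambda_B=\lambda/\sqrt{1+q}\in(1,\Lambda)$. By Lemma 2, (11), and induction, $\sqrt d\,m(t)-u_t\to0$ in probability for each fixed $t$, where
$$u_0=\sqrt d\,m(0),\qquad u_{t+1}=Bu_t+\omega_t.$$
The vectors $\omega_t$ have bounded second moments and are jointly independent of $u_0$.

Let $f\in\mathbb C^k$ be a unit left eigenvector of $B$ whose eigenvalue $\chi$ has modulus $\Lambda$. Then $\chi^{-t}f^*u_t$ is the sum of $f^*u_0$ and an independent variable. The real or the imaginary part of $f$ has norm at least $1/\sqrt2$. For large $d$, the projection of $u_0$ on any unit vector has density at most one. Therefore, for every $\delta>0$,
$$\mathbb P(\|u_t\|\le\delta\Lambda^t)\le3\delta. \tag{29}$$

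By (18) and Young's inequality, $J(u_{t+1})\ge\lambda_B^2J(u_t)+c_J\|u_t\|^2-C_J\|\omega_t\|^2$, with positive constants independent of $t$ and $d$. Iterating,
$$\lambda_B^{-2(t+1)}J(u_{t+1})\ge J(u_0)-C_J\sum_{t'\le t}\lambda_B^{-2t'}\|\omega_{t'}\|^2+c_J\lambda_B^{-2(t+1)}\|u_t\|^2.$$
The first two terms on the right are bounded in probability, uniformly in $t$ and $d$. By (29) and $\Lambda>\lambda_B$, the last term tends to infinity in probability as $t\to\infty$, uniformly in $d$. Choosing a large fixed $t_0$ and then letting $d\to\infty$ proves the claim.

## References

[1] S. Zhang, W. Wu, L. Song, and X. Shen, "Efficient model training in edge networks with hierarchical split learning," *IEEE Trans. Mobile Comput.*, 2025, doi: 10.1109/TMC.2025.3569407.

[2] O. Gupta and R. Raskar, "Distributed learning of deep neural network over multiple agents," *J. Netw. Comput. Appl.*, vol. 116, pp. 1–8, 2018.

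[3] C. Thapa, P. C. M. Arachchige, S. Camtepe, and L. Sun, "SplitFed: When federated learning meets split learning," in *Proc. AAAI*, 2022.

[4] W. Wu et al., "Split learning over wireless networks: Parallel design and resource management," *IEEE J. Sel. Areas Commun.*, vol. 41, no. 4, pp. 1051–1066, 2023.

[5] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," in *Proc. NeurIPS*, 2020.

[6] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *Proc. COLT*, 2021.

[7] Y. Li and X. Lyu, "Convergence analysis of sequential federated learning on heterogeneous data," in *Proc. NeurIPS*, 2023.

[8] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," 2026, *arXiv:2607.14731*.

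[9] G. Ben Arous, R. Gheissari, and A. Jagannath, "Online stochastic gradient descent on non-convex losses from high-dimensional inference," *J. Mach. Learn. Res.*, vol. 22, 2021.

[10] G. Ben Arous, R. Gheissari, and A. Jagannath, "High-dimensional limit theorems for SGD: Effective dynamics and critical scaling," in *Proc. NeurIPS*, 2022.

[11] D. Barzilai and O. Shamir, "Limitations of SGD for multi-index models beyond statistical queries," 2026, *arXiv:2602.05704*.

[12] L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai, "FedAvg with fine tuning: Local updates lead to representation learning," in *Proc. NeurIPS*, 2022.

[13] Y. Xu, Y. Gu, and C. Fang, "The implicit bias of heterogeneity towards invariance: A study of multi-environment matrix sensing," in *Proc. NeurIPS*, 2024.

[14] A. Anandkumar, Y. Deng, R. Ge, and H. Mobahi, "Homotopy analysis for tensor PCA," in *Proc. COLT*, 2017.

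[15] G. Biroli, C. Cammarota, and F. Ricci-Tersenghi, "How to iron out rough landscapes and get optimal performances: Averaged gradient descent and its application to tensor PCA," *J. Phys. A*, vol. 53, 2020.

[16] A. Damian, E. Nichani, R. Ge, and J. D. Lee, "Smoothing the landscape boosts the signal for SGD: Optimal sample complexity for learning single index models," in *Proc. NeurIPS*, 2023.

[17] S. Wei, A. Damian, and J. D. Lee, "Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging," preprint.

[18] D. Stöger and M. Soltanolkotabi, "Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction," in *Proc. NeurIPS*, 2021.

[19] V. A. A. Jansen and J. Yoshimura, "Populations can persist in an environment consisting of sink habitats only," *Proc. Natl. Acad. Sci. USA*, vol. 95, 1998.
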